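# Sharp Bounds on the Multiplicity and Comparative Statics of Integer Cournot Equilibria in Several Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd showed that, for $n$ producers in one market with linear demand and quadratic costs, integer Cournot equilibria have at most two totals, both within $n/2$ of the real one. We consider $m$ linear markets with slopes $b_1\ge\dots\ge b_m$. If costs satisfy the substitutes condition (M$^\natural$-convexity), the largest possible number of equilibrium price vectors is exactly $2\prod_{r\ge2}(2+\lfloor b_1/b_r\rfloor)$. If costs are convex quadratics in the separate outputs and in their sum, the sharp distance bound for totals is $nm/2$. For one market and $n\ge5$, the sharp bound for an individual producer is $(n+1)/4$, about half of what Todd suspected. Our method also reduces the proximity bounds for affine polymatroid congestion games on $m$ resources from $O(nm^2)$ for loads and $O(nm^3)$ for players to $O(nm)$, with asymptotically optimal constants.

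## 1 Introduction

Suppose $n$ producers sell in $m$ markets. Producer $i$ chooses a vector $q_i=(q_{i1},\dots,q_{im})$, and we call $Q:=\sum_i q_i$ the *total*. The price in market $r$ is $a_r-b_rQ_r$, where $b_1\ge\dots\ge b_m>0$, so totals and price vectors determine each other. With cost function $C_i$, producer $i$ earns

$$\pi_i(q):=\sum_{r=1}^m(a_r-b_rQ_r)q_{ir}-C_i(q_i).$$

Our basic case is

$$C_i(q_i)=\sum_{r=1}^m\left(c_{ir}q_{ir}+d_{ir}q_{ir}^2\right)+d_{i0}\Big(\sum_{r=1}^m q_{ir}\Big)^2,\tag{1}$$

with positive $c$'s and nonnegative $d$'s. The last term links the markets, as in Bulow, Geanakoplos, and Klemperer [3]. For strictly increasing costs such as these, truncating prices at zero changes no best response, since selling at a nonpositive price is never optimal.

**Definition 1** *A profile $q$ is an integer (real) equilibrium if each $q_i$ maximizes $\pi_i(\cdot,q_{-i})$ over $\mathbb Z^m_+$ (over $\mathbb R^m_+$). An integer equilibrium is strict if each of these maximizers is unique.*

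With costs (1), the function $\sum_r[a_rQ_r-\frac{b_r}2(Q_r^2+\sum_iq_{ir}^2)]-\sum_iC_i(q_i)$ is a strictly concave quadratic potential in the sense of Monderer and Shapley [8]. So integer equilibria exist, and there is exactly one real equilibrium.

For $m=1$ this is the model of Todd [10]. He proved that integer equilibria have at most two totals, and that these lie within $n/2$ of the real total. For an individual output he gave the bound $n/2+1$ and examples approaching $(n-1)/4$, and he suspected that distances close to $n/2$ could occur. His first result resembles the uniqueness of the number of entrants in entry games; see Berry [2].

Harks and Timmermans [6] studied proximity in several markets by passing to congestion games. The most recent bounds we know are those of Harks [5], for polymatroid congestion games with player-specific affine costs on $m$ resources. They are $O(nm^2)$ packets for the load on a resource and $O(nm^3)$ for one player's part of it. We know of no earlier extension of the two-totals theorem to several markets, although Altman and Touati [1] describe a routing network whose number of equilibria grows with a ratio of cost coefficients.

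We determine how far these results extend. Theorem 1 says that, under the substitutes condition, which includes (1), the maximum number of equilibrium totals is

$$2\prod_{r=2}^m\left(2+\left\lfloor b_1/b_r\right\rfloor\right).$$

This is $2\cdot3^{m-1}$ for equal slopes. If the slopes may vary, two markets already allow arbitrarily many totals. The condition on costs is needed: with equal slopes and economies of scope (L$^\natural$-convex costs), the maximum is of order $m^m$.

For costs (1), Todd's bound on totals becomes exactly $nm/2$. The proof allows polymatroid constraints and producer-specific slopes, and it improves the two bounds of [5] by factors of order $m$ and $m^2$. For slopes common to all producers and $n\ge5$, the worst individual distance lies between $m(n+1)/4$ and $(m(n+2)-1)/4$. These agree when $m=1$, which answers Todd's question in the negative.

Section 2 treats multiplicity. Section 3 proves the distance bounds and gives examples showing their sharpness.

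## 2 Exchanges and Multiplicity

We add a dummy market $0$, with $a_0=b_0=0$ and $q_{i0}:=-\sum_{r\ge1}q_{ir}$. Integer decisions then lie in

$$H:=\Big\{z\in\mathbb Z^{\{0,\dots,m\}}:\ \sum_rz_r=0\Big\}.$$

We write $\chi_r$ for a unit vector, $\chi_S$ for an indicator vector, $z(S):=\sum_{r\in S}z_r$, and $z^+$ for the componentwise positive part. A *move* replaces $z$ by $z-\chi_r+\chi_s$ with $r\ne s$. It is *toward* $z'$ if it stays in the smallest box containing $z$ and $z'$.

**Definition 2** *A function $f:H\to\mathbb R\cup\{\infty\}$, not identically infinite, satisfies the substitutes condition if, whenever $f(z)$ and $f(z')$ are finite and $z_r<z'_r$, there is an $s$ with $z_s>z'_s$ and*

$$f(z+\chi_r-\chi_s)+f(z'-\chi_r+\chi_s)\le f(z)+f(z').\tag{2}$$

In the original $m$ coordinates this is M$^\natural$-convexity; see Murota [9], and Fujishige and Yang [4] for the connection with gross substitutes. We take costs to be infinite at negative outputs. The costs (1) are separable and convex in the $m+1$ coordinates, so they satisfy (2) for every $s$ with $z_s>z'_s$. Adding a linear function preserves (2).

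Our first lemma is a version of the law of aggregate demand (cf. Hatfield and Milgrom [7]). We prove it in the local form that we need.

**Lemma 1** *Let $f$ satisfy the substitutes condition and be finite at $y$ and $y'$, and let $w\in\mathbb R^{m+1}$. Suppose no move from $y$ toward $y'$ decreases $f(z)$, and no move from $y'$ toward $y$ decreases $f(z)+w\cdot z$. If $w_s>w_r$ for all $s\in S$ and $r\notin S$, then $y'(S)\le y(S)$.*

**Proof:** Adding a constant to all components of $w$ changes nothing on $H$, so assume $w$ is positive on $S$ and negative elsewhere. Let $Z$ be the set of minimizers of $f(z)+w^+\cdot z$ over the points of $H$ in the box spanned by $y$ and $y'$.

Choose $z\in Z$ with $z(S)$ largest and, subject to that, nearest to $y$ in the 1-norm. If $z(S)>y(S)$, some $r\notin S$ has $z_r<y_r$. Apply (2) to $z$, $y$, and $r$. Both new points lie in the box, and the one next to $y$ has value at least $f(y)$. Hence $\tilde z:=z+\chi_r-\chi_s$ satisfies $f(\tilde z)\le f(z)$. If $s\in S$, this contradicts $z\in Z$. Otherwise $\tilde z\in Z$, $\tilde z(S)=z(S)$, and $\tilde z$ is nearer to $y$, again a contradiction. So $z(S)\le y(S)$ throughout $Z$.

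Now repeat the argument with $f(z)+w\cdot z$, $y'$, $-w$, and the complement of $S$. The set $Z$ is unchanged, because $w+(-w)^+=w^+$. Since coordinates sum to zero, we obtain $z(S)\ge y'(S)$ throughout $Z$. $\square$

This restricts the ways in which two equilibrium totals can differ.

**Lemma 2** *Suppose all costs satisfy the substitutes condition. Let $q,q'$ be integer equilibria and $\Delta:=Q'-Q$. For every nonempty $P\subseteq\{1,\dots,m\}$,*

$$\min_{s\in P}\,b_s(\Delta_s-1)\ \le\max_{r\in\{0,\dots,m\}\setminus P}b_r(\Delta_r+1).\tag{3}$$

*The inequality is strict if $q'$ is strict.*

**Proof:** Call the two sides $\alpha$ and $\beta$. The dummy market gives $\beta\ge0$. Suppose $\alpha>\beta$, so that $\Delta(P)>0$.

Fix $i$, let $\delta:=q'_i-q_i$ and $\sigma_r:=\operatorname{sign}\delta_r$, and put

$$p_r:=a_r-b_r(Q_r+q_{ir}+\sigma_r),\qquad p'_r:=a_r-b_r(Q'_r+q'_{ir}-\sigma_r).$$

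At $q$, a move from $q_i$ toward $q'_i$ changes the revenue of producer $i$ by exactly the change in $p\cdot z$. The same holds for $p'$ at $q'$, for moves toward $q_i$. So Lemma 1 applies to $f(z)=C_i(z)-p\cdot z$, with

$$w_r:=p_r-p'_r=b_r(\Delta_r+\delta_r-2\sigma_r).$$

It gives $\delta(S)\le0$ for $S:=\{r:w_r>\beta\}$. Moreover,

$$\delta_r>0\ \Rightarrow\ w_r\ge b_r(\Delta_r-1),\qquad \delta_r<0\ \Rightarrow\ w_r\le b_r(\Delta_r+1).\tag{4}$$

Thus $\delta\le0$ on $P\setminus S$ and $\delta\ge0$ on $S\setminus P$, so $\delta(P)\le\delta(S)\le0$. Summing over $i$ contradicts $\Delta(P)>0$.

If $q'$ is strict, the hypothesis of Lemma 1 survives replacing $w$ by $w+\epsilon\sigma$ for small $\epsilon>0$. The conclusions in (4) become strict, and the same argument excludes $\alpha=\beta$. $\square$

We can now count totals. The first step, reducing lattice points to residue classes, is familiar from the geometry of numbers.

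**Theorem 1** *Fix $b_1\ge\dots\ge b_m>0$ and let $\rho_r:=b_1/b_r$. Over all games with these slopes, any number of producers, and costs satisfying the substitutes condition:*

*a) the maximum number of totals of integer equilibria is $2\prod_{r=2}^m(2+\lfloor\rho_r\rfloor)$;*

*b) the maximum number of totals of strict integer equilibria is $\prod_{r=2}^m(1+\lceil\rho_r\rceil)$.*

*Both maxima are attained with costs (1) and $1+2\sum_{r=2}^m(2\lfloor\rho_r\rfloor+1)$ producers.*

**Proof:** Here we regard totals as vectors in $\mathbb Z^m$, and $\mathbf 1$ is the vector of ones.

*Upper bound in (a).* Let $k_r:=2+\lfloor\rho_r\rfloor\ge3$ and $G:=\prod_{r=1}^m\mathbb Z/k_r\mathbb Z$. Suppose two distinct totals have the same image in $G$. Order them so that their difference $\Delta$ has a positive component, and let $P:=\{s\ge1:\Delta_s>0\}$. For $s\in P$ and $r\notin P$,

$$b_s(\Delta_s-1)\ge b_s(k_s-1)>b_1\ge b_r(\Delta_r+1),\tag{5}$$

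contrary to (3). So distinct totals occupy distinct classes of $G$.

Next, if no component of a difference $\Delta$ equals $0$ or $1$, then all its components are negative. Otherwise $P:=\{s\ge1:\Delta_s\ge2\}$ would make the left side of (3) positive and the right side zero.

Suppose three classes $z$, $z+\mathbf 1$, $z+2\cdot\mathbf 1$ were occupied, by $Q^0,Q^1,Q^2$ respectively. The $r$th components of $Q^0-Q^1$, $Q^1-Q^2$, and $Q^2-Q^0$ are congruent to $-1$, $-1$, and $2$ modulo $k_r$. Since $k_r\ge3$, none is $0$ or $1$. So all three vectors are negative, although they sum to zero.

Hence each such triple contains at most two occupied classes. Averaging over $z$ shows that there are at most $\frac23|G|$ totals. Since $k_1=3$, this is the stated number.

*Upper bound in (b).* Take instead $k_r:=1+\lceil\rho_r\rceil\ge2$. Then (5) holds with weak inequalities, which suffices for strict equilibria. So distinct totals again occupy distinct classes.

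Moreover, any two of these totals agree in some market. If not, order them so that $P:=\{s\ge1:\Delta_s\ge1\}$ is nonempty. The left side of (3) is then nonnegative and the right side is zero, contradicting strictness. So $z$ and $z+\mathbf 1$ are never both occupied. There are thus at most $\frac12|G|$ totals, and $k_1=2$.

*Attainment.* It suffices to specify $e_{ir}:=a_r-c_{ir}$ and the $d$'s, since large intercepts $a_r$ then make all $c$'s positive. Let

$$t_r:=\lfloor\rho_r\rfloor,\qquad K:=\sum_{r=2}^m(2t_r+1),\qquad L:=b_1(K+1),\qquad 0\le\epsilon<b_1.$$

There are $K+1$ *entrants*, with $e_{i1}=L-\epsilon$. For each $r\ge2$ there are $2t_r+1$ *switchers of type $r$*, with

$$e_{i1}=9L,\qquad e_{ir}=8L+b_r(t_r+1)+\epsilon,\qquad d_{i0}=4L.$$

All other $e$'s and $d$'s are zero. Selling in a market with $e_{ir}=0$ strictly lowers profit, so we may ignore such deviations.

Choose $\tau\in\{0,1\}$ and integers $y_2,\dots,y_m$ with

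$$-(1-\tau)\rho_r\le y_r\le1+\tau\rho_r.\tag{6}$$

Put $Q_r:=t_r+y_r$, which lies in $[0,2t_r+1]$. Let $Q_r$ switchers of type $r$ sell one unit each in market $r$. Let the remaining switchers, and $\tau+\sum_{r\ge2}Q_r$ of the entrants, sell one unit each in market 1. Then $Q_1=K+\tau$.

First take $\epsilon=0$. An entrant currently selling $\kappa\in\{0,1\}$ units would earn $b_1z(1+\kappa-\tau-z)$ from $z$ units, and $z=\kappa$ is optimal. For a switcher of type $r$ the profits are as follows.

| Current market | Current profit | Profit after switching |
|---|---|---|
| $1$ | $4L+b_1(1-\tau)$ | $4L-b_ry_r+\epsilon$ |
| $r$ | $4L+b_r(1-y_r)+\epsilon$ | $4L-b_1\tau$ |

By (6), switching does not pay, and her current profit is at least $3L$. Selling nothing earns zero, and selling $z\ge2$ units in all earns at most $Lz(9-4z)\le2L$. So every choice in (6) gives an equilibrium. For each $\tau$ there are $2+t_r$ choices of $y_r$, which proves (a).

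For (b), take $\tau=0$ and $-\rho_r<y_r\le1$, leaving $1+\lceil\rho_r\rceil$ choices of $y_r$. At $\epsilon=0$ the only ties are that an idle entrant could sell one unit, and that a switcher could leave market $r$ when $y_r=1$. A small $\epsilon>0$ breaks both ties in favor of the current decision and preserves the other strict inequalities. $\square$

For instance, with two markets of equal slope the construction has seven producers and the six totals $(3,0)$, $(3,1)$, $(3,2)$, $(4,1)$, $(4,2)$, $(4,3)$.

The count changes if outputs are complements in production. A function $C:\mathbb Z^m_+\to\mathbb R$ is *L$^\natural$-convex* if

$$C\big((z-k\mathbf 1)\vee z'\big)+C\big(z\wedge(z'+k\mathbf 1)\big)\le C(z)+C(z')\tag{7}$$

for all $z,z'$ and all integers $k\ge0$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Such costs are submodular, and so model economies of scope. They include all sums of linear functions and convex functions of differences $z_r-z_s$ [9, Chapter 7].

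**Theorem 2** *With $m\ge2$ markets of equal slope, L$^\natural$-convex costs, and any number of producers, the maximum number of integer equilibrium totals lies between $(m+1)m^{m-1}$ and $2m^m$.*

**Proof:** Scale so that the slopes are 1, and drop the dummy market. Let $q,q'$ be equilibria, $\Delta:=Q'-Q$, and $\delta_i:=q'_i-q_i$. For $k\ge1$ put

$$S_{ik}:=\{r:\delta_{ir}\ge k\},\qquad T_{ik}:=\{r:\delta_{ir}\le-k\}.$$

Fix $S=S_{ik}$ and let $u:=q_i+(\delta_i-k\mathbf 1)^+$. Apply (7) to $(u+\chi_S,q_i)$ with shift $1$, and to $(q'_i,u)$ with shift $k-1$. Adding the results gives

$$C_i(q_i+\chi_S)+C_i(q'_i-\chi_S)\le C_i(q_i)+C_i(q'_i).$$

Neither of these two deviations is profitable, so the revenue changes have nonpositive sum: $\sum_{r\in S}(\Delta_r+\delta_{ir}-2)\le0$. Hence $\Delta(S_{ik})\le|S_{ik}|$, and symmetrically $-\Delta(T_{ik})\le|T_{ik}|$.

Suppose $\Delta\ne0$ has all components divisible by $m$. We have

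$$0<\Delta\cdot\Delta=\sum_{i,k}\big(\Delta(S_{ik})-\Delta(T_{ik})\big),$$

so some $\Delta(S_{ik})$ or $-\Delta(T_{ik})$ is a positive multiple of $m$. The set concerned must contain all $m$ markets, and $\sum_r\Delta_r=\pm m$. Three numbers cannot differ pairwise by exactly $m$, so each residue class modulo $m$ contains at most two totals. This gives the upper bound.

For the lower bound let $S_1:=\{1,\dots,m\}$ and $S_j:=S_1\setminus\{j\}$ for $j\ge2$. The vectors $\chi_{S_j}$ form a basis of $\mathbb Z^m$. So exactly $(m+1)m^{m-1}$ integer vectors $y$ satisfy $0\le y(S_j)\le|S_j|$ for all $j$. Choose an integer $K$ so that each of them is $\sum_j\lambda_j\chi_{S_j}$ with integers $|\lambda_j|\le K$, and put $\bar Q:=K\sum_j\chi_{S_j}$. For each $j$, take $2K$ producers with profit

$$\sum_{r\in S_j}(\bar Q_r+1)q_{ir}-\sum_{r=1}^mQ_rq_{ir}-M\sum_{r,s\in S_j}(q_{ir}-q_{is})^2.$$

Let $K+\lambda_j$ of them produce $\chi_{S_j}$ and the others nothing. The total is $\bar Q+y$.

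Without its last term the profit is bounded above, so for large $M$ only multiples $z\chi_{S_j}$ can be best responses. A producer now making $\kappa\in\{0,1\}$ copies of $\chi_{S_j}$ would earn

$$|S_j|\,z\big(1+\kappa-y(S_j)/|S_j|-z\big)$$

from $z$ copies. The real maximizer is within $1/2$ of $\kappa$, so we have an equilibrium for every $y$. $\square$

## 3 Comparative Statics and Examples

We restore the dummy market and work in a model that contains both (1) and congestion games. In a *quadratic exchange game*, producer $i$ has a nonempty feasible set $F_i\subseteq H$ such that the function equal to $0$ on $F_i$ and $\infty$ elsewhere satisfies (2). She minimizes

$$\sum_{r=0}^m(b_{ir}Q_r+d_{ir}q_{ir}-e_{ir})\,q_{ir},\tag{8}$$

over $F_i$ in an integer equilibrium and over its convex hull in a real one. We assume $b_{ir},d_{ir}\ge0$, and $b_{ir}>0$ for $r\ge1$. The game has *common slopes* if $b_{ir}=b_r$ for all $i$ and $r$, with $b_0=0$.

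Costs (1) give such a game with common slopes, in which $F_i$ only requires nonnegative outputs. The coefficient $e_{i0}$ adds no generality, since it can be absorbed into the other $e_{ir}$.

If producer $i$ adds a vector $y$ to her decision, (8) changes by

$$\sum_r\big(g_{ir}(q)y_r+h_{ir}y_r^2\big),\tag{9}$$

where

$$g_{ir}(q):=b_{ir}(Q_r+q_{ir})+2d_{ir}q_{ir}-e_{ir},\qquad h_{ir}:=b_{ir}+d_{ir}.$$

Throughout this section, $q$ is an integer equilibrium, $q^*$ is a real equilibrium, $x:=q-q^*$, and $X:=Q-Q^*$.

**Lemma 3** *There are numbers $w_{ir}$ with*

$$\big|w_{ir}-b_{ir}(X_r+x_{ir})-2d_{ir}x_{ir}\big|\le b_{ir}+d_{ir},\tag{10}$$

*such that $x_i(S)\le0$ whenever $S$ has the form $\{r:w_{ir}>\theta\}$ or $\{r:w_{ir}\ge\theta\}$.*

**Proof:** Fix $i$, and write $r\to s$ if $q_i-\chi_r+\chi_s\in F_i$. This relation is reflexive. It is also transitive. Indeed, if $r\to s\to t$ with distinct indices, apply (2) to $z=q_i-\chi_r+\chi_s$ and $z'=q_i-\chi_s+\chi_t$ at coordinate $t$. The only possible partner is $s$, which gives $r\to t$.

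Define

$$\gamma_s:=\max\{g_{ir}(q)-h_{ir}:\ r\to s\}.$$

Since no move helps producer $i$, (9) gives $|\gamma_s-g_{is}(q)|\le h_{is}$. By transitivity, $\gamma_r\le\gamma_s$ whenever $r\to s$, so no feasible move from $q_i$ decreases $\gamma\cdot z$. The vector $w_i:=\gamma-g_i(q^*)$ satisfies (10).

By first-order optimality, $q_i^*$ minimizes $g_i(q^*)\cdot z$ over the convex hull of $F_i$. It is therefore a convex combination of points $y\in F_i$ that minimize this function. Apply Lemma 1 to this linear function restricted to $F_i$, with $y'=q_i$. We get $q_i(S)\le y(S)$ for each such $y$, and averaging finishes the proof. $\square$

Our bounds use only the conclusions of Lemma 3. As each $x_i$ sums to zero, these conclusions also hold for $(-x,-w)$. We refer to this as *symmetry*.

Let $\phi(t):=\max\{\frac12,1+t\}$. If $h_{ir}>0$, then

$$w_{ir}\ge0\ \Rightarrow\ x_{ir}\ge-\phi(X_r),\qquad w_{ir}\le0\ \Rightarrow\ x_{ir}\le\phi(-X_r).\tag{11}$$

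Indeed, (10) gives $w_{ir}\le b_{ir}(X_r+x_{ir}+1)+d_{ir}(2x_{ir}+1)$, which is negative if $x_{ir}<-\phi(X_r)$. The second implication is symmetric.

The next lemma lets us charge these bounds at the rate of one half per producer.

**Lemma 4** *Let $k,l$ be nonnegative integers and let $t,T$ be real.*

*a) If $T\le k\phi(t)$ and $T\le l\phi(-t)-t$, then $T+t^+\le(k+l)/2$.*

*b) If $T\le(k+2)\phi(t)$ and $T\le\phi(t)+l\phi(-t)-t$, then $T\le(k+l+3)/2$.*

**Proof:** Statement (a) is invariant under $(T,t,k,l)\mapsto(T+t,-t,l,k)$, so assume $t\le0$. If $t\le-\frac12$, then $T\le k/2$. If $k\le l$, then $T\le k\le(k+l)/2$. In the remaining case, adding the hypotheses gives $2T\le k+l+t(k-l-1)\le k+l$.

For (b), we have $T\le(k+2)/2$ if $t\le-\frac12$, and $T\le1+l/2$ if $t\ge\frac12$. Otherwise $T\le(k+2)(1+t)$ and $T\le1+l(1-t)$. Adding these proves the claim if $t(k+2-l)\le0$. If $t>0$ and $l<k+2$, use $T\le l+1$. If $t<0$ and $l>k+2$, use $T\le k+2$. $\square$

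**Theorem 3** *In every quadratic exchange game,*

$$\sum_{r=0}^mX_r^+=\frac12\sum_{r=0}^m|X_r|\le\frac{nm}2.$$

*So the output in any market, or in any set of markets, is within $nm/2$ of its real equilibrium value. Also, $|x_{is}|\le m(n/2+1)$ for all $i$ and $s$.*

**Proof:** Let $S_i:=\{r:w_{ir}\ge0\}$ if $x_{i0}>0$, and $S_i:=\{r:w_{ir}>0\}$ otherwise. Then

$$x_i(S_i)\le0,\qquad x_{ir}\ge-\phi(X_r)\ \ (r\in S_i),\qquad x_{ir}\le\phi(-X_r)\ \ (r\notin S_i).\tag{12}$$

This follows from Lemma 3 and (11), except when $r=0$ and $h_{i0}=0$. In that case $w_{i0}=0$, so $0\in S_i$ exactly when $x_{i0}>0$, and the required bound is trivial.

We now mark one pair $(i,r)$ for each producer. If some $r\in S_i$ has $x_{ir}>0$, mark one such pair. Otherwise replace $S_i$ by the empty set, which preserves (12), and mark any pair with $x_{ir}\le0$. Exactly $nm$ pairs remain unmarked.

For each $r$, let $k_r$ and $l_r$ count the unmarked pairs $(i,r)$ with $r\in S_i$ and $r\notin S_i$ respectively, and put

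$$T_r:=-\sum_{i:\,r\in S_i}x_{ir}=\sum_{i:\,r\notin S_i}x_{ir}-X_r.\tag{13}$$

A marked pair contributes a nonpositive amount to whichever expression contains it. Hence $T_r\le k_r\phi(X_r)$ and $T_r\le l_r\phi(-X_r)-X_r$. Lemma 4(a) gives $T_r+X_r^+\le(k_r+l_r)/2$. Summing over $r$ and using $\sum_rT_r\ge0$ and $\sum_rX_r=0$ proves the first assertion.

If $s\notin S_i$, then $x_{is}\le1+|X_s|\le1+nm/2$. If $s\in S_i$, then

$$x_{is}\le\sum_{r\in S_i\setminus\{s\}}\phi(X_r)\le m+\frac{nm}2.$$

Symmetry gives the lower bound on $x_{is}$. $\square$

In the congestion games of [5], each player chooses a load vector from the base polytope of her own polymatroid. On each resource she pays, per unit, a player-specific affine function of the total load, with positive slope. In a *$k$-integral* equilibrium, players are restricted to multiples of a packet size $k$ that divides all rank values.

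**Corollary 1** *In such a game with $n$ players and $R$ resources, a $k$-integral equilibrium differs from the continuous equilibrium by at most $kn(R-1)/2$ in each total load, and by at most $k(n+2)(R-1)/2$ in each player's load on each resource.*

**Proof:** Scale so that $k=1$, and number the resources $0,\dots,m$ with $m=R-1$. An integral base polytope is the convex hull of its integer points, and these have the exchange property (2) [9, Chapter 4]. Subtract each player's fixed demand from her coordinate $0$. Her cost then has the form (8) with $d=0$, up to terms she does not control. Apply Theorem 3. $\square$

Theorem 3 also limits multiplicity when the slopes are unrestricted.

**Corollary 2** *For fixed $m$, the maximum number of integer equilibrium totals with $n$ producers, costs (1), and arbitrary slopes is $\Theta(n^{m-1})$.*

**Proof:** By Theorem 3, each $Q_r-Q_1$ takes at most $2nm+1$ values. By Lemma 2 with $P=\{1,\dots,m\}$, no two totals differ by $j\mathbf 1$ with $j\ge2$. So there are at most $2(2nm+1)^{m-1}$ totals.

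Conversely, Theorem 1 with $\rho_2=\dots=\rho_m=t$, a positive integer, gives $2(t+2)^{m-1}$ totals with $1+2(m-1)(2t+1)$ producers. Any further producers can be kept idle by giving them $e_{ir}=0$. $\square$

For $m=1$, Theorem 3 gives both of Todd's bounds. With common slopes, the second can be halved.

**Theorem 4** *In a quadratic exchange game with common slopes, and in particular with costs (1), for all $i$ and all $s\ge1$,*

$$|x_{is}|\le\max\left\{\frac32,\ \frac{m(n+2)-1}4\right\}.$$

**Proof:** Take $i=1$ and suppose $D:=|x_{1s}|>\frac32$. Let $\theta:=w_{1s}$. By symmetry we may assume that $\theta\ge0$, and that $x_{1s}<0$ if $\theta=0$.

For $r\ge1$ put $t_r:=X_r-\theta/b_r\le X_r$. Subtracting $\theta$ in the derivation of (11) gives, for all $i$ and all $r\ge1$,

$$w_{ir}\ge\theta\ \Rightarrow\ x_{ir}\ge-\phi(t_r),\qquad w_{ir}\le\theta\ \Rightarrow\ x_{ir}\le\phi(-t_r).\tag{14}$$

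For the dummy market, (10) shows that $w_{i0}>0$ implies $x_{i0}\ge-\frac12$.

Let $S_i:=\{r:w_{ir}>\theta\}$. If some $r\in S_i$ has $x_{ir}>0$, mark one such pair. Otherwise replace $S_i$ by the empty set and mark $(i,0)$. In either case $x_i(S_i)\le0$, and $x_{ir}\le\phi(-t_r)$ for every $r\ge1$ outside $S_i$. We consider two cases.

(i) Suppose $x_{1s}=-D$. Then $t_s\ge D-1>\frac12$ by (14). Define $T_r,k_r,l_r$ as in the proof of Theorem 3. We have $T_0\le k_0/2$. For $r\notin\{0,s\}$, Lemma 4(a) with $t=t_r$ gives $T_r\le(k_r+l_r)/2$.

The pair $(1,s)$ is unmarked and $s\notin S_1$, so the second expression in (13) gives

$$T_s\le-D+\frac{l_s-1}2-(D-1).$$

Therefore $0\le\sum_rT_r\le(nm+1)/2-2D$. Thus $D\le(nm+1)/4$, which is within the stated bound.

(ii) Suppose $x_{1s}=D$. Then $\theta>0$, and $t_s<-\frac12$ by (14). This time define $k_r$, $l_r$, and $T_r:=-\sum_{i\ge2:\,r\in S_i}x_{ir}$ using only the producers $i\ge2$. Then $\sum_r(k_r+l_r)=(n-1)m$ and $\sum_rT_r\ge0$. For $r\ge1$,

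$$T_r\le k_r\phi(t_r),\qquad T_r\le x_{1r}+l_r\phi(-t_r)-t_r.\tag{15}$$

Let $S:=\{r:w_{1r}\ge\theta\}$, which contains $s$. Put $T'_r:=T_r-2x_{1r}$ for $r\in S\setminus\{s\}$, and $T'_r:=T_r$ otherwise. Since $x_1(S)\le0$, we have $\sum_rT'_r\ge2D$.

Now $T'_s\le k_s/2$, and $T'_0\le k_0/2+1$ because $\theta>0$. Consider any other $r$. If $r\in S$, then (14), (15), and Lemma 4(b) give $T'_r\le(k_r+l_r+3)/2$. If $r\notin S$, Lemma 4(a) with $l=l_r+1$ gives a smaller bound. Hence

$$2D\le\frac{(n-1)m}2+1+\frac{3(m-1)}2=\frac{m(n+2)-1}2.\qquad\square$$

We finish with examples showing how little room these bounds leave.

**Theorem 5** *Let $\epsilon>0$.*

*a) For all $n$ and $m$, there is a game with costs (1) and equal slopes whose only integer equilibrium has $X_1>nm/2-\epsilon$.*

*b) For all $n$ and $m$, there is a game with costs (1) whose only integer equilibrium has $|x_{1r}|>m(n+1)/4-\epsilon$ for some $r\ge1$. Hence, for one market and $n\ge5$, the supremum of the individual distance is exactly $(n+1)/4$.*

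*c) For odd $n\ge5$ and $R\ge4$, there is a game as in Corollary 1, on parallel links and with $k=1$, in which a total load and an individual load each differ from their continuous values by $(n-3)(R-3)/2$.*

**Proof:** In each example we choose $q^*$ first, and then choose the $e_{ir}$ so that all $g_{ir}(q^*)$ vanish. By (9), $q^*$ is a real equilibrium, and

$$g_{ir}(q)=b_{ir}(X_r+x_{ir})+2d_{ir}x_{ir}.$$

For (a) and (b), fix $\eta\in(0,\frac12)$ close to $\frac12$, and let $M$ be large. We can prescribe any $m$ of the $m+1$ coordinates of $q_i^*$ modulo 1 while keeping $q^*_{ir}>m(n/2+1)$ for all $r\ge1$. By Theorem 3, every integer equilibrium then has positive outputs, and $x$ is bounded independently of $M$. All moves are feasible, so (9) gives

$$|g_{ir}(q)-g_{is}(q)|\le h_{ir}+h_{is}\quad\text{for all }i,r,s.\tag{16}$$

An integer equilibrium exists, so it suffices to show that (16) determines $x$.

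(a) Take all slopes equal to 1 and $d_{i1}=0$. For every $r\ne1$, including $r=0$, take $d_{ir}=M$ and $q^*_{ir}\equiv\eta\pmod 1$. Comparing $r$ with $1$ in (16) gives $|x_{ir}|\le\frac12+O(1/M)$. Since $x_{ir}\equiv-\eta$, this forces $x_{ir}=-\eta$ for large $M$. So $x_{i1}=m\eta$ for every $i$, and $X_1=nm\eta$.

(b) Take $b_1=M$ and $b_r=1$ for $r\ge2$. Let $s:=2$ if $m\ge2$, and $s:=0$ if $m=1$. Put $d_{i1}=0$ for all $i$, and $d_{1s}=0$. For all other pairs take $d_{ir}=M^2$ and $q^*_{ir}\equiv\eta$. Finally, take $q^*_{11}\equiv\eta+(n-1)m\eta/2$.

As in (a), $x_{ir}=-\eta$ wherever $d_{ir}=M^2$. So $x_{i1}=m\eta$ for $i\ge2$, and $g_{11}(q)=M\big((n-1)m\eta+2x_{11}\big)$. Comparing coordinates $1$ and $s$ for producer 1 gives

$$\left|x_{11}+\frac{(n-1)m\eta}2\right|\le\frac12+O(1/M).$$

The quantity inside the bars is congruent to $-\eta$, and so equals $-\eta$. Therefore

$$x_{1s}=-x_{11}+(m-1)\eta=\frac{m(n+1)\eta}2.$$

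If $m=1$, then $|x_{11}|=x_{10}$ has this same value. The last assertion of (b) follows from Theorem 4.

(c) Write $n=2\nu+1$, $m=R-1$, and $J:=\{3,\dots,m\}$, and set

$$D:=(m-2)(\nu-1),\qquad \eta:=\frac{(\nu-1)(\nu+2)}{\nu(\nu+1)}<1.$$

We prescribe $x$ by the following table. A dash means that the link is unavailable to the player.

| Players | Link $0$ | Link $1$ | Link $2$ | Each link in $J$ | Flat link |
|---|---|---|---|---|---|
| player 1 | – | $-D$ | $D$ | – | $2$ |
| $\nu$ players | – | $2D/\nu$ | $-D/(\nu+1)$ | $-\eta$ | $1$ |
| $\nu$ players | $-(m-2)\eta$ | – | – | $\eta$ | $0$ |

The entries of $x$ in each row sum to zero. Choose integer loads $q$ large enough that $q^*=q-x$ is positive on all available links; this also fixes the demands. Each player has slope 1 on her flat link and slope $M$ on her other links, which we call steep. All $d$'s are zero.

We have $X_1=D$, $X_2=D/(\nu+1)$, and $X_r=0$ on $J$. Thus $|X_r+x_{ir}|\le\eta$ on every steep link of player $i$. An integer deviation $y$ sums to zero, so its component on the flat link has absolute value at most $\sum_{r\text{ steep}}|y_r|$. By (9), the deviation raises her cost by at least

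$$\big(M(1-\eta)-O(1)\big)\sum_{r\text{ steep}}|y_r|.$$

So $q$ is an integer equilibrium for large $M$, and $X_1=x_{12}=D=(n-3)(R-3)/2$. $\square$

We close with three remarks.

First, the multiplicity in several markets does not depend on ties. For fixed slopes and $d$'s in (1), ties occur only when $(c_{ir})$ lies on one of countably many hyperplanes. So Theorem 1(b) bounds the number of totals for almost all $(c_{ir})$. It gives a single total for one market, but exactly half the maximum in (a) when none of $\rho_2,\dots,\rho_m$ is an integer.

Second, the factor $\frac14$ in Theorem 4 requires common slopes. Without that hypothesis, Theorem 5(c) shows that the factor $\frac12$ in both bounds of Theorem 3 and Corollary 1 is best possible as the numbers of players and resources grow.

Third, two small gaps remain. For $m\ge2$ and $n\ge5$, Theorems 4 and 5(b) differ by the additive term $(m-1)/4$. The two bounds in Theorem 2 differ by a factor less than two.
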